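# Sharp sampling limits for fractional Brownian inference on a surplus with long-memory claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a compound Poisson surplus with $N$ expected claims, observed at $n$ equidistant times. The claims are a smooth increasing function $G$ of a fractional Gaussian noise with Hurst index $H>1/2$. We assume moment conditions and $\mathbb E G''\ne0$, which cover lognormal and exponential claims. Using Malliavin calculus, we find the exact order of the Hellinger distance between the data and their fractional Brownian approximation. It vanishes if and only if $n=o(N^\kappa)$, where $\kappa=\min\{\frac{4H-2}{4H-1},\frac{2-2H}{3-2H}\}\le\frac25$. A mixed fractional Brownian motion fits the data up to the second exponent, and no Gaussian model fits beyond it. For $H<2/3$ and $n$ between the two thresholds, we prove an attainable local minimax bound for estimating the limiting ruin probability. It exceeds the bound of the fractional model by a factor that diverges as $H\downarrow1/2$.

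## 1. Introduction

Ruin theory starts from a surplus that earns premiums at a constant rate and pays claims at Poisson times. When the claims have a long memory, the usual Brownian approximation gives way to a fractional one. Let $W^H$ be a fractional Brownian motion with $H\in(\frac12,1)$, put $\xi_i=W^H_i-W^H_{i-1}$, and let the claims be $U_i=G(\xi_i)$. We assume throughout:

**(A)** $G\in C^2(\mathbb R)$, $G>0$, $G'>0$, and $G(\xi_1)$, $G'(\xi_1)$, $G''(\xi_1)$, $\log G'(\xi_1)$ have moments of all orders.

Write $\mu=\mathbb EG(\xi_1)$, $\sigma=\mathbb EG'(\xi_1)$ and $\gamma=\mathbb EG''(\xi_1)$. Lognormal and exponential claims satisfy (A) with $\gamma>0$. For $u,\theta>0$ and an independent unit-rate Poisson process $\Pi$, the normalized surplus is
$$X^N_t=u+\sigma\theta t-N^{-H}\Big(\sum_{i=1}^{\Pi_{Nt}}U_i-\mu Nt\Big).\tag{1}$$
By Taqqu [14] and Michna [8], it converges weakly as $N\to\infty$ to
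$$X_t=u+\sigma\theta t-\sigma W^H_t.\tag{2}$$

Nakamura and Shimizu [9] adopt (2) as their model, with $H$ and $\theta$ known. They prove that $\Psi_\sigma(u,T)=\mathbb P(\inf_{t\le T}X_t<0)$ is differentiable in $\sigma$. For $H<\frac34$, a power variation of $n$ observations then gives a confidence interval of length $O(n^{-1/2})$. Within (2), this interval can be shortened at will by sampling more often. But the data come from (1), and weak convergence says nothing about a growing number of observations. We determine how far $n$ can be increased.

Suppose that $X^N_{k/n}$, $k=0,\dots,n$, are observed, and put $m=N/n$. Our main result, Theorem 2, shows that if $\gamma\ne0$ and $n,m$ are large, the Hellinger distance $h$ satisfies
$$h(\text{data},\ \text{model (2)})\asymp1\wedge\sqrt n\,(m^{H-1}+m^{1-2H}),\qquad \inf_{Q\ \text{Gaussian}}h(\text{data},Q)\asymp1\wedge\sqrt n\,m^{H-1}.$$
The corresponding thresholds for $n$ are $N^\kappa$ and $N^{\kappa_2}$, where
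$$\kappa_1=\frac{4H-2}{4H-1},\qquad\kappa_2=\frac{2-2H}{3-2H},\qquad\kappa=\kappa_1\wedge\kappa_2.\tag{3}$$
Above them the total variation distances tend to one. The exponents cross at $H=\frac23$, where $\kappa$ takes its largest value $\frac25$. So, as long as (2) describes the data, the accuracy $n^{-1/2}$ never reaches $N^{-1/5}$. The order of the infimum is attained by a mixed fractional Brownian motion, the type of surplus used by Cai and Xiao [3].

For $H<\frac23$ and $N^{\kappa_1}\ll n\ll N^{\kappa_2}$, the central limit theorem behind the interval of [9] fails (Proposition 1). Changing the estimator cannot fully repair this. If the location and scale of the claims are unknown, the best asymptotic variance for $\Psi_\sigma(u,T)$ is multiplied by an explicit factor $v_H>1$ (Theorem 1).

The closest earlier works concern independent increments. Duval and Hoffmann [6] study compound Poisson data across time scales. Carpentier, Duval and Mariucci [5] give sharp total variation bounds between $n$ increments of a Lévy process and a Gaussian vector. For bounded skewed jumps, under a regularity condition, their leading term is $\sqrt{n/m}$. We borrow from them the idea of testing by a third moment. Lemma 2 is a variant of the Stein kernel interpolation of Ledoux, Nourdin and Peccati [7]. Splitting off a smooth noise is a known device for independent summands; see Bally and Caramellino [2]. Bai and Taqqu [1] note that a nonlinear transformation causes fluctuations of order $N^{H-1}$ in a sample variance. We know of no earlier sharp Hellinger or total variation bound for a growing number of such long-memory sums.

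The case $\gamma=0$ is only partly covered, and we make no claim about estimation when $n\gtrsim N^{\kappa_2}$.

Section 2 collects notation and Gaussian tools. Section 3 derives the statistical consequences of the distance bounds, which are stated in full and proved in Section 4.

## 2. Preliminaries

### 2.1 Notation

- $A\lesssim B$ means $A\le CB$, where $C$ depends only on $H$, $G$ and the order of any $L^p$-norm involved. $A\asymp B$ means $A\lesssim B\lesssim A$, and $a_N\ll b_N$ means $a_N/b_N\to0$.
- $\|F\|_p$ is the $L^p$-norm, always with $p\ge2$. For matrices, $\|A\|$ is the Hilbert–Schmidt norm and $\preceq$ is the order of quadratic forms. We write $\mathbf 1=(1,\dots,1)^\top$.
- $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $h^2/2\le d_{TV}\le h$. Recall that $h^2$ is jointly convex, subadditive over products, nonincreasing under measurable maps, and bounded by the relative entropy. The affinity $1-h^2/2$ is multiplicative over products, and it tends to $0$ exactly when $d_{TV}\to1$.

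For a smooth path of positive densities, Minkowski's inequality gives
$$h(p_0,p_1)\le\frac12\int_0^1\Big(\int\frac{(\partial_tp_t)^2}{p_t}\Big)^{1/2}dt.\tag{4}$$
In particular, if $A,A'\succeq c^2\mathrm{Id}$, then
$$h\big(\mathcal N(x,A),\mathcal N(x',A')\big)\le c^{-1}|x-x'|+c^{-2}\|A-A'\|.\tag{5}$$

### 2.2 The claim sequence

Let $\rho(j)=\frac1{2\pi}\int_{-\pi}^\pi e^{ij\lambda}f(\lambda)\,d\lambda$ be the covariance function of $\xi$, and let $\Sigma_n=(\rho(k-l))_{k,l\le n}$. We use the standard facts [11]
$$0<\rho(j)\lesssim(1+|j|)^{2H-2},\quad|\rho(j+1)-\rho(j)|\lesssim(1+|j|)^{2H-3},\quad f(\lambda)\asymp|\lambda|^{1-2H}.\tag{6}$$
Moreover, $1>\rho(1)>\rho(2)$, the entries of $\Sigma_n$ sum to $n^{2H}$, and $\Sigma_n\succeq(\min f)\mathrm{Id}$.

**Lemma 1.** *If $I_1,\dots,I_n$ are disjoint intervals of at most $\ell$ integers, then every finitely supported real sequence $x$ satisfies*
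$$\sum_k\Big(\sum_{i\in I_k}x_i\Big)^2\le C_H\,\ell^{2-2H}\sum_{i,j}x_ix_j\rho(i-j).$$

*Proof.* Put $y_k=\sum_{i\in I_k}x_i$ and $g=\sum_ky_k1_{I_k}$. By (6),
$$1/f(\lambda)\lesssim|\lambda|^{2H-1}\lesssim\sum_{d\ge1}d^{-2H}|e^{id\lambda}-1|^2,$$
as one sees by keeping the terms $d\le\pi/|\lambda|$. Hence
$$\int\frac{|\hat g|^2}{f}\lesssim\sum_{d\ge1}d^{-2H}\sum_i(g_{i+d}-g_i)^2\le4|y|^2\sum_{d\ge1}d^{-2H}(d\wedge\ell)\lesssim\ell^{2-2H}|y|^2.$$
Now use $|y|^4=(\sum_ix_ig_i)^2\lesssim\int|\hat x|^2f\cdot\int|\hat g|^2/f$. ∎

If $Z,Z'$ are jointly normal, standard, with correlation $x$, the Hermite expansion gives
$$\mathrm{Cov}(G(Z),G(Z'))=\sigma^2x+\omega(x),\qquad\omega(x)=\sum_{q\ge2}a_qx^q,\tag{7}$$
where $a_q\ge0$ and $\sum qa_q\le\mathbb EG'(\xi_1)^2$. Thus $|\omega(x)-\omega(y)|\lesssim|x-y|(|x|+|y|)$ on $[-1,1]$. Define $\tau>0$ by
$$\tau^2=\mu^2+\sum_{j\in\mathbb Z}\omega(\rho(j))\quad(H<\tfrac34),\qquad\tau^2=\mu^2\quad(H\ge\tfrac34).$$

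### 2.3 Malliavin calculus

We only need functions $F$ of a centered Gaussian vector $\zeta$ with covariance $(r_{ij})$. Their derivatives satisfy $\langle DF,DF'\rangle=\sum r_{ij}\partial_iF\,\partial_jF'$. We use the Poincaré inequality [12]
$$\|F-\mathbb EF\|_p\le C_p\big\||DF|\big\|_p,\qquad C_2=1,\tag{8}$$
and the integration by parts formula in Mehler's form [10, Chapter 2]. For $F,F'\in\mathbb D^{1,2}$ and an independent copy $\zeta^*$ of $\zeta$, it reads
$$\mathrm{Cov}(F,F')=\int_0^1\sum_{i,j}r_{ij}\,\mathbb E\big[\partial_iF(t\zeta+\sqrt{1-t^2}\,\zeta^*)\,\partial_jF'(\zeta)\big]dt.\tag{9}$$

The next two lemmas give upper and lower bounds for the distance to a Gaussian law.

**Lemma 2.** *Let $V$ be a centered random vector with covariance $S$. Let $\Gamma$ be a square integrable random matrix such that $\mathbb E[V_kg(V)]=\sum_l\mathbb E[\Gamma_{kl}\partial_lg(V)]$ for all $g\in C_b^1$. Let $\eta$ be an independent standard normal vector, $c>0$, and $S_t=(1-t)S+c^2\mathrm{Id}$. Then*
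$$h\big(\mathcal L(V+c\eta),\mathcal N(0,S_0)\big)\le\int_0^1\big(\mathbb E\|S_t^{-1/2}(\Gamma-S)S_t^{-1/2}\|^2\big)^{1/2}dt.$$

*Proof.* Let $\varphi_t$ be the density of $\mathcal N(0,S_t)$. The vector $V_t=\sqrt tV+S_t^{1/2}\eta$ has density $p_t(y)=\mathbb E\varphi_t(y-\sqrt tV)$. The heat equation and the hypothesis give
$$\partial_tp_t(y)=\tfrac12\sum_{k,l}\mathbb E\big[(\Gamma-S)_{kl}\,\partial_k\partial_l\varphi_t(y-\sqrt tV)\big].$$
With $A=S_t^{-1/2}(\Gamma-S)S_t^{-1/2}$, this says that $(\partial_tp_t/p_t)(V_t)=\frac12\mathbb E[\eta^\top A\eta-\mathrm{tr}A\mid V_t]$. Its second moment is at most $\frac12\mathbb E\|A\|^2$. Apply (4). ∎

**Lemma 3.** *Let $Q$ be Gaussian, possibly degenerate, and let $P$ be any law. Suppose that a polynomial $\Theta$ of degree at most three satisfies $\mathbb E_Q\Theta=0$, $|\mathbb E_P\Theta|=t>0$ and $\mathrm{Var}_P\Theta\le s^2$ with $s>0$. Then, with absolute constants,*
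$$h(P,Q)\ge c\,(1\wedge t/s),\qquad d_{TV}(P,Q)\ge1-C(s/t)^{2/7}.$$

*Proof.* Put $g=\Theta-\mathbb E_P\Theta$ and $w=\|g\|_{L^2(Q)}\ge t$. The Carbery–Wright inequality [4] states that $Q(|g|\le x)\le C(x/w)^{1/3}$, while $P(|g|\le x)\ge1-s^2/x^2$. Taking $x=s^{6/7}w^{1/7}$ gives $d_{TV}\ge1-C(s/w)^{2/7}$. This proves the second bound. It also proves the first when $w/s$ exceeds a large constant. Otherwise use the Cauchy–Schwarz bound $t=|\int g\,d(P-Q)|\le(s+w)\,h(P,Q)$. ∎

## 3. Statistical problems

Let $I_k=\{\Pi_{(k-1)m}+1,\dots,\Pi_{km}\}$ be the $k$-th block of claims and $\nu_k$ its size. The data are equivalent to the vector $\Delta$ with coordinates
$$\Delta_k=n^H\big(X^N_{k/n}-X^N_{(k-1)/n}\big)=\sigma\theta n^{H-1}-Y_k,\qquad Y_k=m^{-H}\Big(\sum_{i\in I_k}U_i-\mu m\Big).\tag{10}$$
Let $P=P_{n,m}$ be the law of $Y$, and put
$$Q^{\rm fr}=\mathcal N(0,\sigma^2\Sigma_n),\qquad Q^{\rm mix}=\mathcal N(0,\sigma^2\Sigma_n+\tau^2m^{1-2H}\mathrm{Id}).$$
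These correspond to observing $X_t$ and $X_t-\tau N^{1/2-H}W_t$, where $W$ is an independent Brownian motion.

We use Theorem 2(1), whose proof does not depend on this section. For large $m$ it gives
$$h(P,Q^{\rm mix})\lesssim\sqrt n\,m^{H-1},\qquad h(P,Q^{\rm fr})\lesssim\sqrt n\,(m^{H-1}+m^{1-2H}).\tag{11}$$
The exponents (3) come from the identities
$$nm^{2-4H}=(n/N^{\kappa_1})^{4H-1},\qquad nm^{2H-2}=(n/N^{\kappa_2})^{3-2H}.\tag{12}$$
To control the drift in (10), note that Lemma 1 with a single interval gives
$$n^{2H-2}\,\mathbf 1^\top\Sigma_n^{-1}\mathbf 1\le C_H.\tag{13}$$

### 3.1 Power variation estimators of $\sigma$

If $n\ll N^\kappa$, then by (11) every limit law and every asymptotic coverage probability established in model (2) also holds for (1). The estimator of [9] is
$$\hat\sigma_p=\Big(\frac1{nc_p}\sum_{k=1}^n|\Delta_k|^p\Big)^{1/p},\qquad c_p=\mathbb E|\xi_1|^p.$$
For $H<\frac23$, it breaks down just above this range.

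**Proposition 1.** *If $H<\frac23$ and $N^{\kappa_1}\ll n\ll N^{\kappa_2}$, then $\sqrt n(\hat\sigma_p-\sigma)\to+\infty$ in probability for every $p>0$.*

*Proof.* By (11) we may take $Y\sim Q^{\rm mix}$. By (13), removing the drift gives contiguous laws, so we may take $\Delta=-Y$. Then $\mathbb E\hat\sigma_p^p=(\sigma^2+\tau^2m^{1-2H})^{p/2}$. Since $|x|^p$ is even, the Hermite expansion gives $\mathrm{Var}(\hat\sigma_p^p)=O(n^{-1}\sum_j\rho(j)^2)=O(n^{-1})$. Finally, $\sqrt n\,m^{1-2H}\to\infty$ by (12). ∎

### 3.2 A lower bound for estimating $\Psi_\sigma(u,T)$

Now let the claims be $sG(\xi_i)+z$, where $\vartheta=(s,z)\in(0,\infty)^2$ is unknown. Let $\sigma(\vartheta)$ and $\tau(\vartheta)$ be the corresponding constants, and let $\mathbb P_\vartheta$ be the law of the data. Fix $T<\infty$. The function $\Psi_\sigma=\Psi_\sigma(u,T)$ is differentiable in $\sigma$ by [9, Theorem 2]. Define
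$$J_r=\frac1{2\pi}\int_{-\pi}^\pi f(\lambda)^{-r}d\lambda,\qquad v_H=\frac{J_2}{J_2-J_1^2}>1.$$

**Theorem 1.** *Assume (A), fix $\vartheta_0$, and write $\sigma=\sigma(\vartheta_0)$. Let $N,n\to\infty$ in one of the following regimes:*

*(a) $n\ll N^\kappa$, in which case put $v=1$;*

*(b) $H<\frac23$ and $N^{\kappa_1}\ll n\ll N^{\kappa_2}$, in which case put $v=v_H$.*

*Then, for every neighbourhood $\mathcal U$ of $\vartheta_0$ and all estimators $\hat\Psi_N$,*
$$\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{\vartheta\in\mathcal U}\mathbb E_\vartheta\big[A\wedge n(\hat\Psi_N-\Psi_{\sigma(\vartheta)})^2\big]\ge\frac v2(\sigma\,\partial_\sigma\Psi_\sigma)^2.$$
*For a suitable estimator, $\sqrt n(\hat\Psi_N-\Psi_{\sigma(\vartheta_N)})$ is asymptotically centered normal with this variance under $\mathbb P_{\vartheta_N}$, whenever $\vartheta_N\to\vartheta_0$ and $\sigma(\vartheta_N)-\sigma=O(n^{-1/2})$.*

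*Proof.* The bound (11) is locally uniform in $\vartheta$, and the loss is bounded. We may therefore work with $Y\sim Q^{\rm mix}$. Let $\lambda_j$ be the eigenvalues of $\Sigma_n$. They are bounded away from zero, so Szegő's theorem for integrable symbols [15] gives $n^{-1}\sum_j\lambda_j^{-r}\to J_r$ for $r=1,2$. Put $\beta=0$ in case (a) and $\beta=J_1/J_2$ in case (b). In both cases
$$\frac1n\sum_j(1-\beta/\lambda_j)^2\to\frac1v,\qquad\frac1n\sum_j(1-\beta/\lambda_j)\to\frac1v.$$

The map $\vartheta\mapsto(\sigma(\vartheta),\tau(\vartheta))$ is a local homeomorphism, because $\sigma(\vartheta)$ is proportional to $s$ and $\tau(\vartheta)$ increases strictly with $z$. For $x\in\mathbb R$, we can thus define $\vartheta_x$ by
$$\sigma(\vartheta_x)^2=\sigma^2\Big(1+\frac x{\sqrt n}\Big),\qquad\tau(\vartheta_x)^2=\tau(\vartheta_0)^2-\frac{\beta\sigma^2x}{\sqrt n\,m^{1-2H}}.$$
By (12), $\vartheta_x\to\vartheta_0$. The change in the mean of $\Delta$ is negligible by (13). Its covariance changes by $xn^{-1/2}\sigma^2(\Sigma_n-\beta\,\mathrm{Id})$. This multiplies the $j$-th eigenvalue by $1+xe_j/\sqrt n$, where $e_j=1-\beta/\lambda_j+o(1)$ uniformly in $j$. Under $\vartheta_0$, the log-likelihood ratio is therefore
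$$\frac x{2\sqrt n}\sum_je_j(g_j^2-1)-\frac{x^2}{4n}\sum_je_j^2+o_P(1),$$
with independent standard normal $g_j$. This is local asymptotic normality with information $1/(2v)$. Since $\sqrt n(\Psi_{\sigma(\vartheta_x)}-\Psi_\sigma)\to\frac x2\sigma\partial_\sigma\Psi_\sigma$, the local asymptotic minimax theorem [16, Theorem 3.11.5] gives the lower bound.

To attain it, let $\beta_n=0$ in case (a) and $\beta_n=\mathrm{tr}\,\Sigma_n^{-1}/\mathrm{tr}\,\Sigma_n^{-2}$ in case (b). Set
$$B=\Sigma_n^{-1}-\beta_n\Sigma_n^{-2},\qquad\hat\sigma^2=\frac{\Delta^\top B\Delta}{\mathrm{tr}(B\Sigma_n)}.$$
By (13), the drift contributes $O_P(1)$ to the numerator. The remaining bias is $\tau^2m^{1-2H}\mathrm{tr}B/\mathrm{tr}(B\Sigma_n)$, which is $o(n^{-1/2})$ in case (a) and zero in case (b). After diagonalization, Lindeberg's theorem gives $\sqrt n(\hat\sigma^2-\sigma(\vartheta_N)^2)\to\mathcal N(0,2v\sigma^4)$. Take $\hat\Psi_N=\Psi_{\hat\sigma}$, or $0$ if $\hat\sigma^2\le0$, and apply the delta method. ∎

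As $H\downarrow\frac12$, $1/f\to1$ boundedly, so $v_H\to\infty$. In model (2), the estimator $\hat\sigma_2$ has the variance factor $\sum_j\rho(j)^2$, which tends to $1$. Hence, for $H$ near $\frac12$ in regime (b), no estimator has locally uniformly the precision that model (2) attributes to the quadratic variation.

## 4. Distance to Gaussian models

Let $\mathcal G$ be the set of all Gaussian laws on $\mathbb R^n$. Let $\mathcal F=\{\mathcal N(d\mathbf 1,s^2\Sigma_n):d\in\mathbb R,\ s>0\}$ be the fractional models of index $H$ with arbitrary drift and volatility.

**Theorem 2.** *Assume (A). There are $n_0,m_0$ such that (1)–(3) below hold for all $m\ge m_0$.*

1. *The bounds (11) hold for all $n\ge1$. Here $m_0$ and the constants depend on $G$ only through upper bounds for the moments in (A).*
2. *If $\gamma\ne0$ and $n\ge n_0$, then $\inf_{Q\in\mathcal G}h(P,Q)\asymp1\wedge\sqrt n\,m^{H-1}$.*
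3. *If $n\ge n_0$, and either $\gamma\ne0$ or $H<\frac23$, then*
$$h(P,Q^{\rm fr})\asymp\inf_{Q\in\mathcal F}h(P,Q)\asymp1\wedge\sqrt n\,(m^{H-1}+m^{1-2H}).$$
4. *Let $N=nm\to\infty$, with no restriction on $m$. If $\gamma\ne0$ and $n\gg N^{\kappa_2}$, then $\inf_{\mathcal G}d_{TV}(P,Q)\to1$. If $n\gg N^\kappa$, and either $\gamma\ne0$ or $H<\frac23$, then $\inf_{\mathcal F}d_{TV}(P,Q)\to1$.*

For the upper bound we extract one independent Gaussian variable from each block of claims. This makes the observations conditionally independent and supplies the smoothing that Lemma 2 requires. For the lower bound we construct a cubic statistic.

From now on $m$ is large, and
$$\varepsilon=m^{H-1},\qquad\delta=m^{-1/2}\log m,\qquad\text{so that }\ \delta\le\varepsilon\le\tfrac12.$$
Call the counts $\nu$ *regular* if $|\nu_k/m-1|\le\delta$ for all $k$. By Chernoff's bound, this fails with probability at most $nm^{-4}$. Let $P^*$ be the law of $Y$ given that the counts are regular. Under this conditioning the counts remain i.i.d., $Y$ remains stationary, and
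$$h(P,P^*)^2\le2nm^{-4}.\tag{14}$$

### 4.1 Conditional Gaussian approximation

In this subsection we fix regular counts. All bounds are uniform in them. By Lemma 1 there is $a\in(0,1]$, depending only on $H$, such that
$$r_{ij}=\rho(i-j)-b^2\,1\{i,j\text{ lie in the same block}\}$$
is nonnegative definite for $b=a\varepsilon$. We may therefore write
$$\xi_i=\zeta_i+b\eta_k\qquad(i\in I_k),\tag{15}$$
where $\zeta$ is centered Gaussian with covariance $r$ and $\eta$ is an independent standard normal vector. We shall also use $b=0$, for which $\zeta=\xi$. In both cases the $\zeta_i$ have equal variances and $|r_{ij}|\lesssim(1+|i-j|)^{2H-2}$. Put
$$\bar G(x)=\mathbb EG(x+b\eta_1),\qquad\phi=\bar G',\qquad\psi(x)=\int_0^1\mathbb E\phi\big(tx+\sqrt{1-t^2}\,\zeta_1\big)dt.$$
For $g\in\{\phi,\psi\}$ we have $\mathbb Eg(\zeta_1)=\sigma$, and Jensen's inequality gives $\|g(\zeta_1)\|_p+\|g'(\zeta_1)\|_p\lesssim1$. Define
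$$\alpha^g_k=\frac1{\nu_k}\sum_{i\in I_k}g(\zeta_i)-\sigma,\quad\Sigma^b_{kl}=m^{-2H}\!\!\sum_{i\in I_k,\,j\in I_l}\!\!r_{ij},\quad\Gamma^g_{kl}=m^{-2H}\!\!\sum_{i\in I_k,\,j\in I_l}\!\!r_{ij}\,g(\zeta_i)\phi(\zeta_j).$$

**Lemma 4.** *For $b\in\{0,a\varepsilon\}$ and $g\in\{\phi,\psi\}$, the following hold.*

*(i) $|\Sigma^b_{kl}|\lesssim1$ and $|\Sigma^0_{kl}-\rho(k-l)|\lesssim\delta\rho(k-l)$.*

*(ii) $\|\alpha_k^g\|_p\lesssim\varepsilon$ and $\|Y_k\|_p\lesssim1$.*

*(iii) $\Gamma^g_{kl}=\Sigma^b_{kl}(\sigma+\alpha_k^g)(\sigma+\alpha_l^\phi)+R^g_{kl}$, where*
$$\|R^g_{kl}\|_p+\varepsilon^{-1}\|R^g_{kl}-\mathbb ER^g_{kl}\|_p\lesssim(1+|k-l|)^{2H-3}.$$

*Proof.* For all $i$ and $l$ we have
$$\sum_{j\in I_l}|r_{ij}|\lesssim m^{2H-1}.\tag{16}$$
This gives the first part of (i). Let $\Lambda$ be piecewise linear with $\Lambda(0)=0$ and slope $\nu_k/m$ on $[k-1,k]$. By self-similarity,
$$\Sigma^0_{kl}=H(2H-1)\int_{k-1}^k\int_{l-1}^l|\Lambda(s)-\Lambda(t)|^{2H-2}\Lambda'(s)\Lambda'(t)\,ds\,dt.$$
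The integrand is $(1+O(\delta))|s-t|^{2H-2}$, which proves the second part.

If $F$ depends on the coordinates in at most two blocks, then (8) and (16) give
$$\|F-\mathbb EF\|_p\lesssim m^H\max_i\|\partial_iF\|_p.\tag{17}$$
This proves (ii), since also $|\mathbb EY_k|\le\mu m^{1-H}\delta\lesssim1$.

For (iii), we have $R^g_{kl}=m^{-2H}\sum w_{ij}g(\zeta_i)\phi(\zeta_j)$, where $w_{ij}$ is $r_{ij}$ minus its average over $I_k\times I_l$. Every row and column sum of $|w_{ij}|$ is $\lesssim m^{2H-1}(1+|k-l|)^{2H-3}$. For $|k-l|\le1$ this follows from (16). For $|k-l|\ge2$ it follows from (6), since $\rho(i-j)$ oscillates by $O(m(m|k-l|)^{2H-3})$ on $I_k\times I_l$. The triangle inequality and (17) now give the two bounds. ∎

Take $b=a\varepsilon$, and put
$$c=a\sigma,\qquad M_k=\mu m^{-H}(\nu_k-m),\qquad V_k=m^{-H}\sum_{i\in I_k}(\bar G(\zeta_i)-\mu),\qquad S=\mathrm{Cov}(V).$$
Then $\mathbb E[Y\mid\zeta]=M+V$. The moments in (A) bound $c$ from below, because $\sigma\ge\exp\mathbb E\log G'(\xi_1)$. Applying (7) to $\zeta_i+b\eta'$ and $\zeta_j+b\eta''$, with independent standard normal $\eta',\eta''$, gives
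$$S=\sigma^2\Sigma^b+S',\qquad S'_{kl}=m^{-2H}\sum_{i\in I_k,\,j\in I_l}\omega(r_{ij}).\tag{18}$$
By Schur's product theorem, $S'\succeq0$.

**Proposition 2.** *If $n\varepsilon^2\le1$, then $h\big(\mathcal L(Y\mid\nu),\mathcal N(M,S+c^2\mathrm{Id})\big)\lesssim\sqrt n\,\varepsilon$.*

*Proof.* We first compare $Y$ with $M+V+c\eta$. Given $\zeta$, (15) shows that $Y_k=M_k+V_k+cF_k(\eta_k)$, where $F_k$ is increasing and $F_k(\eta_k)$ has mean zero. These coordinates are conditionally independent, and
$$A_k:=F_k'(\eta_k)=\frac1{\sigma m}\sum_{i\in I_k}G'(\xi_i).$$
By a change of variables and (8), the conditional relative entropy of $F_k(\eta_k)$ with respect to $\mathcal N(0,1)$ is
$$\mathbb E\big[\tfrac12(F_k(\eta_k)^2-\eta_k^2)-\log A_k\mid\zeta\big]\le\mathbb E\big[\tfrac12(A_k^2-1)-\log A_k\mid\zeta\big].$$
For $x>0$ we have $\frac12(x^2-1)-\log x\le4(x-1)^2(1+\log^-x)$. Lemma 4(ii) with $b=0$ gives $\|A_k-1\|_4\lesssim\varepsilon$. Concavity of the logarithm and (A) give $\|\log^-A_k\|_2\lesssim1$. Summing over $k$ and averaging over $\zeta$, we obtain
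$$h\big(\mathcal L(Y\mid\nu),\mathcal L(M+V+c\eta)\big)^2\lesssim n\varepsilon^2.$$

Next, by (9), Lemma 2 applies with $\Gamma=\Gamma^\psi$, and $\mathbb E\Gamma^\psi=S$. Lemma 4 yields
$$\Gamma^\psi-S=\sigma\,\mathrm{diag}(\alpha^\psi)\Sigma^b+\sigma\,\Sigma^b\mathrm{diag}(\alpha^\phi)+\Gamma',\qquad\mathbb E\|\Gamma'\|^2\lesssim n^2\varepsilon^4+n\varepsilon^2\lesssim n\varepsilon^2.$$
For $\Gamma'$, it suffices to use $S_t\succeq c^2\mathrm{Id}$. For the other terms we also use $S_t\succeq(1-t)\sigma^2\Sigma^b$, which follows from (18). It gives
$$\big\|S_t^{-1/2}\Sigma^b\mathrm{diag}(\alpha^\phi)S_t^{-1/2}\big\|^2\le\frac1{c^2}\sum_l(\alpha^\phi_l)^2(\Sigma^bS_t^{-1}\Sigma^b)_{ll}\le\frac{\sum_l(\alpha_l^\phi)^2\Sigma^b_{ll}}{c^2\sigma^2(1-t)}.$$
The expectation is $\lesssim n\varepsilon^2/(1-t)$. The term with $\alpha^\psi$ is treated by transposition. Since $(1-t)^{-1/2}$ is integrable, Lemma 2 completes the proof. ∎

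**Proposition 3.** *Let $\Sigma^*=\sigma^2\Sigma_n+(\tau^2-\mu^2)m^{1-2H}\mathrm{Id}$. If $n\varepsilon^2\le1$, then $\|S+c^2\mathrm{Id}-\Sigma^*\|\lesssim\sqrt n\,\varepsilon$.*

*Proof.* We have $\sigma^2\Sigma^b+c^2\mathrm{Id}=\sigma^2\Sigma^0+c^2\mathrm{diag}(1-\nu_k^2/m^2)$, and the last matrix has norm $O(\sqrt n\,\delta)$. By Lemma 4(i) and $n\le m^{2-2H}$,
$$\|\Sigma^0-\Sigma_n\|^2\lesssim\delta^2n^{2H}\le n\varepsilon^2\,m^{-(2H-1)^2}\log^2m\lesssim n\varepsilon^2.$$

It remains to treat $S'$. Entrywise errors $O(\varepsilon^2)$ are harmless, because $n^2\varepsilon^4\le n\varepsilon^2$. By (16) and the bound following (7), replacing $r_{ij}$ by $\rho(i-j)$ in $S'$ causes such an error.

If $H<\frac34$, then $\sum_{i\in I_k}\sum_{j\in\mathbb Z\setminus I_k}\rho(i-j)^2\lesssim m^{4H-2}=m^{2H}\varepsilon^2$. Hence
$$S'_{kl}=(\tau^2-\mu^2)\,\nu_km^{-2H}\,1\{k=l\}+O(\varepsilon^2),$$
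and $\nu_km^{-2H}=m^{1-2H}+O(\delta)$. If $H\ge\frac34$, then (6) gives $S'_{kl}=O(\varepsilon^2)$ for $|k-l|\ge2$, and $S'_{kl}=O(\varepsilon^2\log m)=O(\varepsilon)$ for $|k-l|\le1$. The claim follows in both cases. ∎

### 4.2 A cubic statistic

For an integer $L\ge1$, let $\chi=2\cdot1_{(0,1]}-1_{(L,L+1]}-1_{(2L,2L+1]}$, and put
$$\mathcal K\chi(s)=H(2H-1)\int\chi(t)|s-t|^{2H-2}dt,\qquad K_L=\int\chi\,(\mathcal K\chi)^2.$$
As $L\to\infty$, $K_L\to6\int_0^1(\mathcal K1_{(0,1]})^2>0$. Fix $L$ with $K_L>0$, and set
$$\tilde Y_k=2Y_k-Y_{k+L}-Y_{k+2L}.$$
This filter removes the long memory but keeps the skewness. In this subsection $b=0$, so $\phi=G'$.

**Proposition 4.** *Under $P^*$, $\mathbb E\tilde Y_1=0$ and $\mathbb E\tilde Y_1^3=(3\sigma^2\gamma K_L+o(1))\varepsilon$ as $m\to\infty$.*

*Proof.* The mean vanishes by stationarity. Fix regular counts. Let $\chi_i$ equal $2$ on $I_1$, $-1$ on $I_{L+1}\cup I_{2L+1}$, and $0$ elsewhere. Put
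$$F=m^{-H}\sum_i\chi_i(G(\xi_i)-\mu),\qquad Z=m^{-H}\sum_i\chi_i\xi_i,\qquad z_i=\mathrm{Cov}(Z,\xi_i).$$
Then $\tilde Y_1=F+\tilde M$, where $\tilde M=2M_1-M_{L+1}-M_{2L+1}$. By (16), $|z_i|\lesssim\varepsilon$. By (6),
$$m^{-2H}\sum_{i,j}|\chi_i\chi_j|\rho(i-j)^2\to0,\tag{19}$$
so (7) gives $\|F-\sigma Z\|_2\to0$.

Let $\Gamma=m^{-2H}\sum\chi_i\chi_j\rho(i-j)\psi(\xi_i)G'(\xi_j)$. Lemma 4 gives $\|\Gamma-\mathbb E\Gamma\|_2\lesssim\varepsilon$. Therefore, by (9),
$$\mathbb EF^3=2\mathbb E[F\Gamma]=2\sigma\mathbb E[Z\Gamma]+o(\varepsilon)=2\sigma\sum_iz_i\,\mathbb E\partial_i\Gamma+o(\varepsilon).$$
Since $\mathbb E\psi'(\xi_1)=\gamma/2$, Hermite expansions give
$$\mathbb E[\psi'(\xi_i)G'(\xi_j)]=\tfrac12\sigma\gamma+O(\rho(i-j)),\qquad\mathbb E[\psi(\xi_i)G''(\xi_j)]=\sigma\gamma+O(\rho(i-j)).$$
By (19), the errors contribute $o(\varepsilon)$. Hence
$$\mathbb EF^3=3\sigma^2\gamma\,m^{-H}\sum_i\chi_iz_i^2+o(\varepsilon).$$
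By self-similarity, $z_i/\varepsilon$ is the average of $\mathcal K\chi^\nu$ over $[\frac{i-1}m,\frac im]$, where $\chi^\nu(t)=\chi_{\lceil mt\rceil}$. The jumps of $\chi^\nu$ lie within $O(\delta)$ of those of $\chi$, so $\mathcal K\chi^\nu$ converges uniformly to the continuous function $\mathcal K\chi$. Thus $m^{-H}\sum\chi_iz_i^2=(K_L+o(1))\varepsilon$, uniformly over regular counts.

It remains to average
$$\mathbb E[\tilde Y_1^3\mid\nu]=\mathbb E[F^3\mid\nu]+3\tilde M\,\mathbb E[F^2\mid\nu]+\tilde M^3.$$
Two regular count vectors give sequences $(\chi_i)$ that differ in $O(\delta m)$ places. By (7) and (16), the values of $\mathbb E[F^2\mid\nu]$ then differ by $O(\delta)$. Since $\mathbb E\tilde M=0$ and $|\tilde M|\lesssim m^{1-H}\delta$, the middle term has mean $O(m^{1-H}\delta^2)=o(\varepsilon)$. The conditioned counts are i.i.d. with third central moment $O(m)$, so $\mathbb E\tilde M^3=O(m^{1-3H})=o(\varepsilon)$. ∎

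To handle Gaussian laws with arbitrary means, take three independent copies of $Y$ and define
$$\hat Y_k=2\tilde Y_k^{(1)}-\tilde Y_k^{(2)}-\tilde Y_k^{(3)},\qquad\Theta=\sum_{k=1}^{n-2L}\hat Y_k^3.$$

**Proposition 5.** *If $4L\le n\le\varepsilon^{-2}\log m$, then $\mathrm{Var}\,\Theta\lesssim n$ under $(P^*)^{\otimes3}$.*

*Proof.* Condition on all three count vectors. By Lemma 4(ii) and the stationarity of the claims, $\mathbb E[\hat Y_k^3\mid\nu]$ is a bounded function of the counts with indices $k,\dots,k+2L$. Hence $\mathrm{Var}\,\mathbb E[\Theta\mid\nu]\lesssim n$.

We bound the conditional variance by (8). Put $y_k=\hat Y_k^2$ for $1\le k\le n-2L$ and $y_k=0$ otherwise, and let $x_k=2y_k-y_{k-L}-y_{k-2L}$. Then $\|x_k\|_p\lesssim1$. The derivative of $\Theta$ with respect to one copy is a constant multiple of $\sum_kx_kDY_k$. Since $\langle DY_k,DY_l\rangle=\Gamma^\phi_{kl}$ and $\Sigma^0\succeq0$, Lemma 4(iii) gives
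$$\Big|\sum_kx_kDY_k\Big|^2\le2\sigma^2x^\top\Sigma^0x+2\sum_{k,l}x_kx_l\alpha^\phi_k\alpha^\phi_l\Sigma^0_{kl}+\sum_{k,l}x_kx_lR^\phi_{kl}.$$
By Lemma 4 and Hölder's inequality, the expectation is
$$\lesssim\mathbb E[x^\top\Sigma_nx]+(\delta+\varepsilon^2)n^{2H}+n.$$
The function $|2-e^{iL\lambda}-e^{2iL\lambda}|^2f(\lambda)$ is bounded, so $\mathbb E[x^\top\Sigma_nx]\lesssim\mathbb E|y|^2\lesssim n$. Finally, $(\delta+\varepsilon^2)n^{2H-1}\lesssim1$, because $(2-2H)(2H-1)<\min\{\frac12,2-2H\}$. ∎

### 4.3 Proof of Theorem 2

**(1)** We may assume $n\varepsilon^2\le1$. By Propositions 2 and 3 and (5), regular counts satisfy
$$h\big(\mathcal L(Y\mid\nu),\mathcal N(M,\Sigma^*)\big)\lesssim\sqrt n\,\varepsilon.$$
Rio [13] proved that the normalized sum of $j$ i.i.d. standardized variables with fourth moment $\mu_4$ is within quadratic Wasserstein distance $C\sqrt{\mu_4/j}$ of $\mathcal N(0,1)$. Write $\nu_k$ as a sum of $\lceil m\rceil$ i.i.d. Poisson variables. We obtain a coupling of $\nu$ with a standard normal vector $w$ such that $\mathbb E(\nu_k-m-\sqrt m\,w_k)^2\lesssim1$. Hence $M'=\mu m^{1/2-H}w$ satisfies
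$$\mathbb E|M-M'|^2\lesssim nm^{-2H}\le n\varepsilon^2.$$
The average of $\mathcal N(M',\Sigma^*)$ over $w$ is $Q^{\rm mix}$. Convexity of $h^2$ and (5) give $h(P,Q^{\rm mix})^2\lesssim n\varepsilon^2+nm^{-4}\lesssim n\varepsilon^2$. Another use of (5) gives $h(Q^{\rm mix},Q^{\rm fr})\lesssim\sqrt n\,m^{1-2H}$. This proves (11), and $G$ entered only through the moments in (A).

**(2)** The upper bound follows from part (1). For the lower bound, take $n_0=4L$. Discarding coordinates does not increase $h$, so we may assume $n\le\varepsilon^{-2}\log m$.

For Gaussian $Q$, the vector $\hat Y$ is centered Gaussian under $Q^{\otimes3}$, so $\mathbb E\Theta=0$. Under $(P^*)^{\otimes3}$, Proposition 4 gives
$$|\mathbb E\Theta|=6(n-2L)\,|\mathbb E\tilde Y_1^3|\gtrsim n\varepsilon.$$
By Proposition 5 and Lemma 3,
$$\sqrt3\,h(P^*,Q)\ge h\big((P^*)^{\otimes3},Q^{\otimes3}\big)\gtrsim1\wedge\sqrt n\,\varepsilon.$$
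By (14), we may replace $P^*$ by $P$ for large $m$.

If $m\to\infty$ and $n\varepsilon^2\to\infty$, Lemma 3 also shows that the affinity of the threefold products tends to zero, uniformly in $Q$. Multiplicativity and (14) then give $\inf_{\mathcal G}d_{TV}(P,Q)\to1$.

**(3)** The upper bound follows from part (1). If $H\ge\frac23$, then $m^{1-2H}\le\varepsilon$, and part (2) gives the lower bound.

Let $H<\frac23$, and discard coordinates so that $n\le m^{4H-2}\log m$. Consider
$$\Theta'=\sum_{k=1}^{n-2}\Big(\frac{(Y_{k+1}-Y_k)^2}{1-\rho(1)}-\frac{(Y_{k+2}-Y_k)^2}{1-\rho(2)}\Big).$$
Its mean is zero under every $Q\in\mathcal F$. Under $Q^{\rm mix}$ its mean is
$$2(n-2)\tau^2m^{1-2H}\Big(\frac1{1-\rho(1)}-\frac1{1-\rho(2)}\Big)\asymp nm^{1-2H}.$$
Its variance is $O(n)$, since both differenced sequences have bounded spectral densities. Lemma 3 gives $h(Q^{\rm mix},Q)\gtrsim1\wedge\sqrt n\,m^{1-2H}$. On the other hand, part (1) gives
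$$h(P,Q^{\rm mix})\lesssim(1\wedge\sqrt n\,m^{1-2H})\,m^{3H-2}\sqrt{\log m},$$
which is of smaller order. This proves the lower bound. If $m\to\infty$ and $nm^{2-4H}\to\infty$, the second bound of Lemma 3 gives $\inf_{\mathcal F}d_{TV}(P,Q)\to1$ in the same way.

**(4)** When $n\le N^{2/3}$, we have $m\to\infty$. The claims then follow from (12) and the last assertions in the proofs of (2) and (3), since $\kappa=\kappa_2$ for $H\ge\frac23$.

When $n>N^{2/3}$, add the $Y_k$ in consecutive groups of $j=\lceil nN^{-2/3}\rceil$ and multiply by $j^{-H}$. This maps $P_{n,m}$ to $P_{n',m'}$ with $n'\asymp N^{2/3}$ and $m'\asymp N^{1/3}$, and it preserves the classes $\mathcal G$ and $\mathcal F$. Both $n'(m')^{2H-2}$ and $n'(m')^{2-4H}$ diverge, so the same assertions apply. ∎
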